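# Nonspreading iterates and the length of orbits of nonexpansive mappings in finite-dimensional spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quan and Chang defined κ-asymptotically strictly pseudo-nonspreading mappings by imposing an inequality of nonspreading type on all iterates. We show that, in finite dimensions, inequalities of this kind govern the length of orbits. For an averaged mapping in any finite-dimensional normed space, the length of every orbit segment is at most a fixed multiple of the distance between its ends if and only if the iterates are nonspreading up to a constant factor. A nonexpansive self-mapping of a convex subset of Euclidean space has this property whenever it is κ-asymptotically strictly pseudo-nonspreading with $\kappa<1/2$, and the bound $1/2$ is sharp. The property turns out to be automatic for averaged mappings when the norm is polyhedral, and for averaged mappings of the whole space $\ell_p^d$ when $p\ne2$. In these cases the constant-step Krasnosel'skii-Mann iteration of a nonexpansive mapping with a fixed point has finite length and residual $O(1/n)$, in place of the general bound $O(1/\sqrt n)$. The constants depend on the space and on the step.

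**MSC:** 47H09; 47J26; 65K05

**Keywords:** κ-asymptotically strictly pseudo-nonspreading mapping; averaged mapping; finite length; Ritt condition; split feasibility

## 1 Introduction

In what follows, $X$ is a real normed space of finite dimension $d$, $K$ is a nonempty subset of $X$ unless stated otherwise, and $F(T)$ is the fixed point set of $T$. A mapping $T:K\to K$ is *α-averaged*, where $0<\alpha<1$, if $T=(1-\alpha)I+\alpha S$ for a nonexpansive $S:K\to X$.

Kohsaka and Takahashi [1] studied *nonspreading* mappings, which in a Hilbert space are those satisfying
$$2\|Tx-Ty\|^2\le\|Tx-y\|^2+\|Ty-x\|^2 .$$
In their work on the multiple-set split feasibility problem, Quan and Chang [2] asked for a relaxed form of this inequality from every iterate.

**Definition 1.1** [2] A self-mapping $T$ of a subset of a Hilbert space is *κ-asymptotically strictly pseudo-nonspreading*, where $0\le\kappa<1$, if there are numbers $k_n\ge1$ with $k_n\to1$ such that
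$$\|T^nx-T^ny\|^2\le k_n\|x-y\|^2+\kappa\|a-b\|^2+2\langle a,b\rangle \tag{1.1}$$
for all $x,y$ and $n\ge 1$, where $a=x-T^nx$ and $b=y-T^ny$.

For $\kappa=0$ and $k_n\equiv1$ this says that every $T^n$ is nonspreading. Since $\frac12\|a-b\|^2+2\langle a,b\rangle=\frac12\|a+b\|^2$, every nonexpansive mapping satisfies (1.1) with $\kappa=1/2$. Below $1/2$ the condition is a real restriction, but the basic algorithm for split feasibility meets it.

**Example 1.2** Let $K,Q$ be nonempty closed convex sets in Hilbert spaces, $A\neq0$ a bounded linear operator, and $0<\gamma\le\|A\|^{-2}$. Byrne's CQ algorithm [3] iterates $T=P_K(I-\gamma A^*(I-P_Q)A)$. With $\varphi(z)=\gamma\operatorname{dist}(Az,Q)^2$, the usual proximal-gradient estimate (see [4, Lemma 3.5]) reads
$$\varphi(Tx)+\|Tx-z\|^2\le\varphi(z)+\|x-z\|^2\qquad(x,z\in K).$$
Thus $\varphi$ decreases along orbits, and summation gives
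$$n\varphi(T^nx)+\|T^nx-z\|^2\le n\varphi(z)+\|x-z\|^2 .$$
Take $z=T^ny$, exchange $x$ and $y$, and add. The function $\varphi$ cancels, and we obtain (1.1) on $K$ with $\kappa=0$ and $k_n\equiv1$.

Orbits of the proximal-gradient method are self-contracted, and therefore have finite length when they are bounded in $\mathbb R^d$ [4]. This belongs to a theory that begins with Manselli and Pucci [5]; see [6–8]. Its applications to iterations rest on a convex or quasiconvex function that decreases along the orbit.

For general averaged mappings no such function is available. Baillon and Bruck [9] proved that their steps are $O(1/\sqrt n)$ on bounded convex sets. The optimal constants were found in [10, 11], and rotations show that this order cannot be improved uniformly even in the Euclidean plane.

For linear operators, steps of order $1/n$ are described by the Ritt condition. It is the discrete form of analyticity of a semigroup, which the theorems of Beurling [12] and Kato [13] detect by keeping the operators away from $-I$; see [14] for recent discrete results. We shall see that the nonspreading inequality plays the same role for nonlinear mappings.

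**Definition 1.3** A mapping $T:K\to K$ has *chord-arc orbits* if there is $C$ such that
$$\sum_{t=0}^{n-1}\|T^{t+1}x-T^tx\|\le C\|T^nx-x\|\qquad(x\in K,\ n\ge1). \tag{1.2}$$
Its iterates are *nonspreading up to a constant* if there are $M$ and $n_0$ such that
$$\|T^nx-T^ny\|\le M\big(\|T^nx-y\|+\|T^ny-x\|\big)\qquad(x,y\in K,\ n\ge n_0). \tag{1.3}$$

For linear $T$, taking $y=-x$ in (1.3) shows that the operators $I+T^n$, $n\ge n_0$, are uniformly bounded below.

**Example 1.4** On $K=\{1\ge\xi_1\ge\dots\ge\xi_d\ge0\}$, with the Euclidean norm, put $T\xi=(1,\xi_1,\dots,\xi_{d-1})$. This mapping is nonexpansive and increases every coordinate. Hence $\langle a,b\rangle\ge0$, and (1.1) holds with $\kappa=0$ and $k_n\equiv1$. The orbit of $0$ has length $d$, and its ends are at distance $\sqrt d$. So any constant in (1.2) deduced from (1.1) must depend on the dimension.

We prove three results.

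* For averaged mappings in $X$, conditions (1.2) and (1.3) are equivalent (Theorem 3.2).
* For nonexpansive self-mappings of convex subsets of Euclidean space, (1.1) with $\kappa<1/2$ implies (1.2), and $1/2$ is sharp (Theorem 3.3).
* All α-averaged mappings satisfy (1.2) with one constant if the norm is polyhedral. If the norm is strictly convex and the mappings are defined on all of $X$, this holds exactly when $X$ has no 1-complemented Euclidean plane (Theorem 3.4).

They all come from Theorem 3.1, which shows that a qualitative, scale-invariant form of asymptotic regularity improves by itself to the rate $1/n$ and to (1.2). No potential, error bound or semialgebraicity is assumed. From [2] we use only Definition 1.1.

## 2 Preliminaries

For an orbit $x_t=T^tx$ of a nonexpansive mapping, write
$$s_t=\|x_{t+1}-x_t\|,\qquad D[i,j]=\operatorname{diam}\{x_i,\dots,x_j\}.$$
We constantly use
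$$\|x_{i+h}-x_{j+h}\|\le\|x_i-x_j\|\qquad(h\ge0). \tag{2.1}$$
In particular, $\{s_t\}$ is nonincreasing.

Let $\mathcal T$ be a family of nonexpansive self-mappings of subsets of $X$; it may have just one member. In the following conditions, the constants are to be the same for all orbits of all members.

* **(L)** There is $C$ such that $\sum_{t<n}s_t\le C\|x_n-x_0\|$ for all $n\geq 1$.
* **(R)** There is $C$ such that $ns_{n-1}\le C\|x_n-x_0\|$ for all $n\ge1$.
* **(W)** For each $\varepsilon>0$ there is $\delta\in(0,\frac12]$ such that $\|x_n-x_{n-h}\|\le\varepsilon D[0,n]$ whenever $0\le h\le\delta n$.

A tail of an orbit is an orbit, so each condition applies to any interval of indices.

A *norming functional* of $v\ne0$ is an $f\in X^*$ with $\|f\|=1$ and $f(v)=\|v\|$. By comparison of volumes, an $r$-separated set of unit vectors has at most $(1+2/r)^d$ elements. A norm is *polyhedral* if its unit ball is a polytope. A *1-complemented Euclidean plane* is a subspace isometric to $\ell_2^2$ that is the range of a linear projection of norm one.

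The first two lemmas are known.

**Lemma 2.1** [15, 16] *Let $0<\alpha<1$, and let $\{y_t\},\{u_t\}$ be bounded sequences in a Banach space with $y_{t+1}=(1-\alpha)y_t+\alpha u_t$ and $\|u_{t+1}-u_t\|\le\|y_{t+1}-y_t\|$. Then $\|y_{t+1}-y_t\|\to0$.*

**Lemma 2.2** *Every bounded orbit of a nonexpansive mapping $S$ converges to a periodic orbit in each of the following cases:*

(a) *the norm of $X$ is polyhedral and $S$ is a self-mapping of a compact subset of $X$* (see [17, Chapter 4]);

(b) *$X$ is strictly convex, has no 1-complemented Euclidean plane, and $S:X\to X$* [18].

The next lemma is a discrete length estimate for roughly self-contracted sequences. Rectifiability results of this kind are due to Stepanov and Teplitskaya [7] and Zolotov [19] for $\lambda=0$. For small $\lambda>0$ they are due to Daniilidis, Deville and Durand-Cartagena [8] and to Durand-Cartagena and Tyson [20]. We prove the form we need by Zolotov's strategy.

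**Lemma 2.3** *There are $\lambda\in(0,\frac12]$ and $C_*$, depending only on $d$, with the following property. If $z_0,\dots,z_r$ are distinct points of $X$ and*
$$\|z_b-z_c\|\le\|z_a-z_c\|+\lambda\|z_a-z_b\|\qquad(a<b<c), \tag{2.2}$$
*then $\sum_{a<r}\|z_{a+1}-z_a\|\le C_*\operatorname{diam}\{z_0,\dots,z_r\}$.*

*Proof* Write $\operatorname{len}[a,c]$ and $\operatorname{diam}[a,c]$ for the length and diameter of $z_a,\dots,z_c$. If $\lambda\le\frac12$, then (2.2) and the triangle inequality give $\|z_a-z_b\|\le4\|z_a-z_c\|$ for $a<b<c$. Hence
$$\operatorname{diam}[a,c]\le8\|z_a-z_c\|. \tag{2.3}$$

Call a triple $a<b<c$ *straight* if
$$\|z_a-z_c\|\ge\|z_b-z_c\|+\tfrac12\|z_a-z_b\|,$$
and call a set of indices *bent* if it contains no straight triple.

Partition the unit sphere into at most $9^d$ sets of diameter at most $\frac12$, and color a pair $a<b$ by the set containing the direction of $z_b-z_a$. If $(a,b)$ and $(b,c)$ have the same color, a norming functional of $z_c-z_b$ shows that the triple is straight. In a bent set, assign to each index the set of colors of the pairs that start there. For $a<b$, the color of $(a,b)$ is assigned to $a$ but not to $b$. So a bent set has at most $J=2^{9^d}$ elements. Put $\lambda=1/(4J)$.

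We prove the following claim by downward induction on $k=J,\dots,1$.

*There is $C_k$, depending only on $d$ and $k$, with this property. If $P$ is bent, $|P|=k$, $i\le p=\min P$, and $P\cup\{a\}$ is bent for all $a\in[i,p)$, then $\operatorname{len}[i,p]\le C_k\operatorname{diam}[i,p]$.*

For $k=J$ we must have $i=p$. Let $k<J$ and $i<p$. Put $q_0=p-1$. Given $q_l$, let $q_{l+1}$ be the largest $a\in[i,q_l)$ for which $P\cup\{q_l,a\}$ is not bent. The process stops at an index $q_e$ for which there is no such $a$.

The claim for $k+1$ applies to $P\cup\{q_l\}$ on $[q_{l+1}+1,q_l]$, and to $P\cup\{q_e\}$ on $[i,q_e]$. With $b_l=\|z_{q_{l+1}}-z_{q_l}\|$, it follows from (2.3) that
$$\operatorname{len}[q_{l+1},q_l]\le8(C_{k+1}+1)b_l .$$

Both $P\cup\{q_l\}$ and $P\cup\{q_{l+1}\}$ are bent, so $(q_{l+1},q_l,c)$ is straight for some $c\in P$. Let $\Phi(a)=\sum_{c\in P}\|z_a-z_c\|$. Using (2.2) for the other elements of $P$, we get
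$$\Phi(q_{l+1})-\Phi(q_l)\ge\big(\tfrac12-k\lambda\big)b_l\ge\tfrac14b_l .$$
Hence $\sum_lb_l\le4k\operatorname{diam}[i,p]$, and we may take $C_k=(32k+1)(C_{k+1}+1)$.

The lemma is the case $P=\{r\}$, $i=0$. □

By *rescaling* a mapping we mean conjugating it by a translation and a positive dilation. This preserves nonexpansiveness, α-averagedness, (1.1) and (1.3), with the same constants.

**Lemma 2.4** *Suppose that $\mathcal T$ fails* (W). *Let $\mathbb A=\mathbb Z$; if all members of $\mathcal T$ are α-averaged for one $\alpha$, we may instead let $\mathbb A=\mathbb Q$. Then there are rescaled members $T_j$ of $\mathcal T$ with orbits $\{x^j_t\}_t$, integers $t_j\ge0$ and $h_j\ge1$, and a bounded nonconstant map $z:\mathbb A\to X$ such that, for all $\theta,\tau,\tau'\in\mathbb A$,*
$$\|z(\theta+\tau)-z(\theta+\tau')\|=\|z(\tau)-z(\tau')\|, \tag{2.4}$$
$$x^j_{t_j+\lfloor\theta h_j\rfloor+\lfloor\tau h_j\rfloor}\to z(\theta+\tau)\qquad(j\to\infty). \tag{2.5}$$
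*When $\mathbb A=\mathbb Q$, we also have $h_j\to\infty$.*

*Proof* There are $\varepsilon>0$, orbits $x^j$, and integers with $1\le h_j\le n_j/j$ such that, after rescaling,
$$x^j_0=0,\qquad D[0,n_j]=1,\qquad\|x^j_{n_j}-x^j_{n_j-h_j}\|>\varepsilon .$$
By (2.1), $\|x^j_{t+h_j}-x^j_t\|>\varepsilon$ for all $t\le n_j-h_j$. Put $m_j=\lfloor n_j/2\rfloor$.

In the averaged case, the steps $s^j_{m_j}$ tend to zero. Otherwise, along a subsequence, $x^j_t\to y_t$ for every $t$, and the steps of $\{y_t\}$ are bounded away from zero. The sequence $\{y_t\}$ satisfies the hypotheses of Lemma 2.1, which is a contradiction. Since $h_js^j_{m_j}>\varepsilon$ for large $j$, we also get $h_j\to\infty$.

Pass to a subsequence so that
$$y(\tau)=\lim_jx^j_{m_j+\lfloor\tau h_j\rfloor}$$
exists for all $\tau\ge0$ in $\mathbb A$. Then $\|y(\tau)\|\le1$ and $\|y(\tau+1)-y(\tau)\|\ge\varepsilon$.

The integers $\lfloor\theta h_j\rfloor+\lfloor\tau h_j\rfloor$ and $\lfloor(\theta+\tau)h_j\rfloor$ are equal if $\mathbb A=\mathbb Z$. If $\mathbb A=\mathbb Q$ they differ by at most one, which does not affect the limits because $s^j_{m_j}\to0$. Thus (2.1) shows that $\|y(\theta+\tau)-y(\theta+\tau')\|$ is nonincreasing in $\theta$. Its limit as $\theta\to\infty$ depends only on $\tau-\tau'$.

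Choose integers $\theta_k\to\infty$ such that $z(\tau)=\lim_ky(\theta_k+\tau)$ exists for every $\tau\in\mathbb A$. Then (2.4) holds and $\|z(1)-z(0)\|\ge\varepsilon$. A diagonal choice of $j=j(k)$, with $t_j=m_j+\theta_kh_j$, gives (2.5). □

**Lemma 2.5** *Let $z:\mathbb Q\to X$ be bounded and nonconstant and satisfy* (2.4). *Then $z(\theta)\oplus z(\tau)=z(\theta+\tau)$ extends to a group operation on $G=\overline{z(\mathbb Q)}$, with identity $o=z(0)$, for which the distance of $X$ is invariant. The group $G$ is a torus of positive dimension.*

*Proof* By (2.4), the operation and the inversion $z(\tau)\mapsto z(-\tau)$ are well defined and uniformly continuous. So $G$ is a compact abelian group with an invariant metric.

Suppose that $G$ has nontrivial closed subgroups of arbitrarily small diameter. Choose closed subgroups $H_k$ and points $g_k\in H_k\setminus\{o\}$ such that
$$\operatorname{diam}H_j\le\tfrac18\|o-g_k\|\qquad(j>k).$$
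Fix $j>k$ and put $R=\|o-g_k\|$. The function
$$\Psi(x)=\max_{h\in H_j}\|x-(g_k\oplus h)\|$$
is constant on $H_j$. Let $g'\in g_k\oplus H_j$ attain the maximum for $x=g_j$, and let $f$ be a norming functional of $g_j-g'$. Then
$$f(o-g')\le\Psi(o)=\Psi(g_j)=f(g_j-g'),$$
so $f(o-g_j)\le0$. On the other hand, $g_j-g'$ is within $R/4$ of $o-g_k$, so $f(o-g_k)\ge R/2$. Thus the directions of the vectors $o-g_k$ form an infinite $\frac12$-separated set, which is impossible.

Characters separate the points of $G$. By compactness, finitely many of them have a common kernel of diameter as small as we wish, and we have just shown that this kernel is then trivial. So $G$ is a closed subgroup of a finite-dimensional torus, and hence the product of a torus and a finite group. The finite factor is a homomorphic image of $\mathbb Q$, so it is trivial. □

## 3 Main results

**Theorem 3.1** *For any family of nonexpansive self-mappings of subsets of a finite-dimensional normed space, conditions* (L), (R) *and* (W) *are equivalent.*

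*Proof* Since the steps are nonincreasing, (L) implies (R). If (R) holds and $1\le h\le n/2$, then
$$\|x_n-x_{n-h}\|\le hs_{n-h}\le\frac{2Ch}{n}D[0,n],$$
which gives (W). We now assume (W) and prove (L) in three steps.

(I) *There is $B\ge1$ such that*
$$D[i,j]\le B\|x_j-x_i\|\qquad(i<j). \tag{3.1}$$

It suffices to treat $[0,n]$. Put $D=D[0,n]$ and $\eta=\|x_n-x_0\|$, and choose $i<j$ in $[0,n]$ with $\|x_i-x_j\|=D$. Let $\delta$ correspond to $\varepsilon=\frac12$ in (W), and put $q=\lceil1/\delta\rceil$.

By (2.1), $\|x_{t+n}-x_t\|\le\eta$ for all $t$. Therefore
$$D-2q\eta\le\|x_{j+qn}-x_{i+qn}\|\le\tfrac12D[0,j+qn]\le\tfrac12(D+2q\eta).$$
This proves (3.1) with $B=6q$.

(II) *Condition* (R) *holds.*

The idea is that, whenever the mean speed increases greatly on passing to a shorter time scale, the orbit has to use a new direction.

Let $\delta$ now correspond to $\varepsilon=1/(24B)$, and put $\Lambda=16B^2/\delta$. Fix an orbit and $n$ with $s_{n-1}>0$. For $1\le L\le n$ define
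$$w_L=x_n-x_{n-L},\qquad\mu(L)=\|w_L\|/L .$$
By (3.1), all $w_L$ are nonzero, and
$$\mu(L)\le B\frac{L'}{L}\mu(L')\qquad(L\le L'). \tag{3.2}$$

Suppose that $\mu(1)\ge\Lambda^r\mu(n)$ for an integer $r\ge1$. For $1\le k\le r$, let $L_k$ be the largest $L$ with $\mu(L)\ge\Lambda^k\mu(n)$. Applying (3.2) with $L'=n$, and then with $L'=L_k+1$, we find
$$L_k\le n/2,\qquad\Lambda^k\mu(n)\le\mu(L_k)\le2B\Lambda^k\mu(n).$$

Fix $k<j\le r$, and write $L=L_k$, $h=L_j$ and $R=\|w_L\|$. Then $h\le L$, and the last inequalities together with (3.2) give
$$\frac{\mu(h)}{\mu(L)}\ge\frac{\Lambda}{2B},\qquad h\le\frac{\delta L}{8}. \tag{3.3}$$
By the maximality of $L$ we have $\mu(2L)<\mu(L)$. Hence (3.1) yields
$$D[n-2L,n]\le2BR. \tag{3.4}$$

Put $p=n-L$, $t=n-h$ and $\sigma=2BR/(\delta L)$. Choose an integer $m\in[p-L,p]$ that maximizes
$$\|x_t-x_m\|-\sigma(p-m).$$
(A similar choice of record indices underlies Karlsson's work [21] on nonexpansive orbits.) Comparison with the index $p$ gives
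$$\sigma(p-m)\le\|x_p-x_m\|\le2BR,$$
so $p-m\le\delta L$.

Apply (W) on $[p-L,p]$ and on $[p,n]$. We obtain $\|x_p-x_m\|\le2B\varepsilon R$ and $\|x_n-x_t\|\le B\varepsilon R$. Thus $x_t-x_m$ is within $R/8$ of $w_L$. If $f$ is a norming functional of $x_t-x_m$, then
$$f(w_L)\ge\tfrac34\|w_L\|. \tag{3.5}$$

The index $m-h$ also lies in $[p-L,p]$. By (2.1) and the choice of $m$,
$$\|x_n-x_m\|\le\|x_t-x_{m-h}\|\le\|x_t-x_m\|+\sigma h .$$
Hence $f(w_h)=f(x_n-x_m)-\|x_t-x_m\|\le\sigma h$. By (3.3),
$$\frac{f(w_h)}{\|w_h\|}\le\frac{2B}{\delta}\cdot\frac{\mu(L)}{\mu(h)}\le\frac{4B^2}{\delta\Lambda}=\frac14 . \tag{3.6}$$

Inequalities (3.5) and (3.6) show that the directions of $w_{L_1},\dots,w_{L_r}$ are $\frac12$-separated. So $r\le5^d$, and consequently $\mu(1)<\Lambda^{5^d+1}\mu(n)$. This is (R), with $C=\Lambda^{5^d+1}$.

(III) *Condition* (L) *holds.*

We may assume $s_{n-1}>0$, since a stationary final part of the orbit changes neither side of (L). By (3.1), the points $x_0,\dots,x_n$ are then distinct. Let $C$ be the constant from (II), take $\lambda$ from Lemma 2.3, and put $\rho=\lambda/C$.

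Group the indices $t<n$ according to the integer $k$ for which
$$\rho^{k+1}s_0<s_t\le\rho^ks_0 .$$
The nonempty groups are intervals $[t_a,t_{a+1})$, where $0=t_0<\dots<t_r=n$. Put $z_a=x_{t_a}$. By (R),
$$\sum_{t_a\le t<t_{a+1}}s_t\le\rho^{-1}(t_{a+1}-t_a)s_{t_{a+1}-1}\le C\rho^{-1}\|z_{a+1}-z_a\|. \tag{3.7}$$

Let $a<b<c<r$ and $h=t_b-t_a$. A whole group lies between the indices $t_b-1$ and $t_c$, so $s_{t_c}\le\rho s_{t_b-1}$. Using (2.1) and then (R), we obtain
$$\begin{aligned}
\|z_b-z_c\|&\le\|x_{t_a+h}-x_{t_c+h}\|+hs_{t_c}\\
&\le\|z_a-z_c\|+\rho hs_{t_b-1}\\
&\le\|z_a-z_c\|+\lambda\|z_a-z_b\|.
\end{aligned}$$
So Lemma 2.3 applies to $z_0,\dots,z_{r-1}$. Adding the last group and using (3.7) and (3.1), we conclude that
$$\sum_{t<n}s_t\le C\rho^{-1}(C_*+1)B\,\|x_n-x_0\|. \qquad\square$$

**Theorem 3.2** *Let $0<\alpha<1$, and let $\mathcal T$ be a family of α-averaged self-mappings of subsets of a finite-dimensional normed space. Then* (1.2) *holds with one constant for all $T\in\mathcal T$ if and only if* (1.3) *holds with one pair $M,n_0$ for all $T\in\mathcal T$. In particular, an averaged mapping has chord-arc orbits if and only if its iterates are nonspreading up to a constant.*

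*Proof* Assume (1.2), and put $\eta=\|T^nx-y\|+\|T^ny-x\|$. Then $\|T^{2n}x-x\|\le\eta$. Applying (1.2) to the first $2n$ steps gives $\|T^nx-x\|\le C\eta$. Hence $\|T^nx-T^ny\|\le(C+1)\eta$ for all $n\ge1$.

Conversely, assume (1.3). By Theorem 3.1 it suffices to prove (W). If (W) fails, take $z:\mathbb Q\to X$ from Lemma 2.4 and the torus $G$ from Lemma 2.5.

Let $\tau>0$ be rational. For large $j$ we may apply (1.3) to $T_j$ with
$$n=\lfloor\tau h_j\rfloor,\qquad x=x^j_{t_j},\qquad y=T_j^nx .$$
In the limit, (2.5) and (2.4) give
$$\|z(\tau)-o\|=\|z(\tau)-z(2\tau)\|\le M\|z(2\tau)-o\| .$$
By (2.4), the resulting inequality holds for negative $\tau$ too. By density,
$$\|g-o\|\le M\|(g\oplus g)-o\|\qquad(g\in G).$$
This is false for an element of order two, and a torus of positive dimension has such an element. □

**Theorem 3.3** *Let $0\le\kappa<\frac12$, and let $k_n\ge1$ with $k_n\to1$. There is $C=C(d,\kappa,\{k_n\})$ such that every nonexpansive self-mapping of a convex subset of Euclidean $\mathbb R^d$ that satisfies* (1.1) *also satisfies* (1.2). *The statement is false for $\kappa=\frac12$ in every dimension.*

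*Proof* The last assertion is shown by $T=-I$. For the first, let $\mathcal T$ be the family of all such mappings. By Theorem 3.1 it suffices to prove (W). Suppose that (W) fails, and take $z:\mathbb Z\to\mathbb R^d$ from Lemma 2.4.

(I) *The limit is a rotation.*

By (2.4), the shift $z(r)\mapsto z(r+1)$ extends to an affine isometry $U$ of the affine hull of $z(\mathbb Z)$. The convex hull $Z$ of $z(\mathbb Z)$ is bounded, and $U(Z)=Z$. Its centroid is therefore a fixed point of $U$ in the relative interior of $Z$. Take this point as the origin.

Then $U$ is orthogonal and $U\ne I$. So there are $\xi\ne0$ with $\pm\xi\in Z$, and $\phi\notin2\pi\mathbb Z$, such that
$$\langle U^r\xi,\xi\rangle=\|\xi\|^2\cos r\phi\qquad\text{for all } r.$$
For infinitely many $r\ge1$ we have $\cos r\phi\le0$, and hence
$$\|\xi-U^r\xi\|^2\ge2\|\xi\|^2. \tag{3.8}$$

(II) *Inequality* (1.1) *passes to $U$ on $Z$.*

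Let $v=\sum_i\beta_iz(r_i)$ be a finite convex combination. For large $j$, the point $v_j=\sum_i\beta_ix^j_{t_j+r_ih_j}$ lies in the domain of $T_j$, and $v_j\to v$. For fixed $r\ge1$, the sequence $T_j^{rh_j}v_j$ is bounded. Each of its cluster points $v'$ satisfies
$$\|v'-z(r_i+r)\|\le\|v-z(r_i)\|=\|U^rv-z(r_i+r)\|\qquad\text{for all } i.$$
Since $U^rv=\sum_i\beta_iz(r_i+r)$, we also have
$$\sum_i\beta_i\|v'-z(r_i+r)\|^2=\|v'-U^rv\|^2+\sum_i\beta_i\|U^rv-z(r_i+r)\|^2 .$$
Thus $v'=U^rv$. Because $rh_j\ge r$, inequality (1.1) holds on $Z$ with $U^r$ in place of $T^n$ and $\bar k_r=\sup_{n\ge r}k_n$ in place of $k_n$.

(III) *The contradiction.*

For the pair $\xi,-\xi$, the inequality from (II) reads
$$4\|\xi\|^2\le4\bar k_r\|\xi\|^2-(2-4\kappa)\|\xi-U^r\xi\|^2 .$$
By (3.8), $\bar k_r\ge2-2\kappa>1$ for infinitely many $r$. This contradicts $k_n\to1$. □

For many norms, no inequality needs to be imposed on the iterates.

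**Theorem 3.4** *Let $X$ be a finite-dimensional normed space, and let $0<\alpha<1$.*

(a) *If the norm is polyhedral, there is $C=C(X,\alpha)$ such that every α-averaged self-mapping of a subset of $X$ satisfies* (1.2).

(b) *If the norm is strictly convex, then all α-averaged mappings $T:X\to X$ satisfy* (1.2) *with a common constant if and only if $X$ has no 1-complemented Euclidean plane.*

*In particular, for $d\ge2$ and $1\le p\le\infty$, such a constant exists for the α-averaged mappings of $\ell_p^d$ into itself exactly when $p\ne2$.*

*Proof* We first prove (a) and the 'if' part of (b). Suppose that (W) fails for the family in question, and take $z$ and $G$ from Lemmas 2.4 and 2.5. Choose $g\in G$ of infinite order.

The translation $x\mapsto g\oplus x$ is an isometry of the compact set $G\subset X$. For each $q\ge1$, the distance between the $r$th and $(r+q)$th points of the orbit of $o$ is a positive number independent of $r$. So this orbit does not converge to a periodic orbit. In case (a), this contradicts Lemma 2.2(a).

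In case (b), we extend the translation to $X$. For rational $\tau\ge0$, the Arzelà-Ascoli theorem and (2.5) show that a subsequence of $T_j^{\lfloor\tau h_j\rfloor}$ converges locally uniformly to a nonexpansive $S_\tau:X\to X$ with
$$S_\tau z(\theta)=z(\theta+\tau)\qquad(\theta\in\mathbb Q).$$
A nonempty closed subsemigroup of a compact group is a subgroup, so $\{z(\tau):\tau\ge0\}$ is dense in $G$. Choose $\tau_k\ge0$ with $z(\tau_k)\to g$. A subsequence of $S_{\tau_k}$ converges to a nonexpansive mapping of $X$ that agrees on $G$ with translation by $g$. This contradicts Lemma 2.2(b).

Thus (W) holds in both cases, and Theorem 3.1 gives (1.2).

For the 'only if' part of (b), let $\Pi$ be a norm-one projection onto a Euclidean plane, which we identify with $\mathbb C$. Put $S=e^{i\phi}\Pi$ with $0<\phi<\pi$. On this plane, $(1-\alpha)I+\alpha S$ is multiplication by $\zeta=1-\alpha+\alpha e^{i\phi}$, and
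$$|1-\zeta|=\alpha|1-e^{i\phi}|,\qquad1-|\zeta|^2=\alpha(1-\alpha)|1-e^{i\phi}|^2 .$$
The orbit of $1$ stays in the unit disc. Its length $|1-\zeta|/(1-|\zeta|)$ tends to infinity as $\phi\to0$, so there is no common constant.

Finally, $\ell_1^d$ and $\ell_\infty^d$ are polyhedral. For $1<p<\infty$ with $p\ne2$, every two-dimensional 1-complemented subspace of $\ell_p^d$ is isometric to $\ell_p^2$ [22], and so is not Euclidean. □

**Remark 3.5** Averagedness cannot be dropped from Theorem 3.2: the rotation of the plane through $2\pi/3$ satisfies (1.3) but not (1.2). The constants in Theorems 3.2–3.4 come from compactness arguments and are not explicit. Theorem 3.3 assumes nonexpansiveness in addition to (1.1), and we make no claim about the other members of the class of Definition 1.1.

## 4 Applications

We first apply Theorem 3.4 to the Krasnosel'skii-Mann iteration
$$x_{n+1}=(1-\alpha)x_n+\alpha Sx_n,\qquad0<\alpha<1. \tag{4.1}$$

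**Theorem 4.1** *Assume one of the following:*

(a) *$K$ is a closed convex subset of a finite-dimensional space $X$ with a polyhedral norm;*

(b) *$K=X$ is finite-dimensional and strictly convex and has no 1-complemented Euclidean plane, for example $X=\ell_p^d$ with $1<p<\infty$, $p\ne2$.*

*There is $C=C(X,\alpha)$ such that, for every nonexpansive $S:K\to K$ with $F(S)\ne\emptyset$ and every $x_0\in K$, the sequence* (4.1) *satisfies*
$$\sum_{n=0}^\infty\|x_n-Sx_n\|\le C\operatorname{dist}(x_0,F(S)),\qquad\|x_n-Sx_n\|\le\frac{C\operatorname{dist}(x_0,F(S))}{n+1}.$$
*Moreover, $n\|x_n-Sx_n\|\to0$.*

*Proof* We have $s_n=\alpha\|x_n-Sx_n\|$ and $\|x_n-x_0\|\le2\operatorname{dist}(x_0,F(S))$. So the first estimate follows from Theorem 3.4. The other assertions follow because the residuals are nonincreasing and summable. □

The order $1/n$ in the uniform estimate is optimal already on the line, as one sees by taking $Sx=(1-1/n)x$ for a given $n$.

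Next, let $S:\mathbb R^d\to\mathbb R^d$ preserve the coordinatewise order and satisfy $S(x+t\mathbf 1)=Sx+t\mathbf 1$ for all real $t$. Shapley operators of stochastic games with $d$ states have these properties. Gaubert and Stott [23] used a Krasnosel'skii-Mann iteration, with an $O(1/\sqrt n)$ residual bound, for the nonlinear eigenproblem of such mappings. Write $\operatorname{osc}x=\max_ix_i-\min_ix_i$.

**Corollary 4.2** *Let $S$ be as above, and suppose that $Su=u+\chi\mathbf 1$ for some $u\in\mathbb R^d$ and $\chi\in\mathbb R$. Then the sequence* (4.1) *satisfies*
$$\max_i\big|(Sx_n-x_n)_i-\chi\big|\le\frac{C(d,\alpha)\operatorname{osc}(x_0-u)}{n+1}.$$

*Proof* The mapping $S$ induces a nonexpansive mapping of $\mathbb R^d/\mathbb R\mathbf 1$ for the polyhedral norm $\operatorname{osc}$, and the class of $u$ is a fixed point. So Theorem 4.1 bounds $\operatorname{osc}(Sx_n-x_n)$ by the right-hand side. Considering the coordinates at which $x_n-u$ is largest and smallest shows that $\chi$ lies between the least and the greatest coordinate of $Sx_n-x_n$. □

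Finally, we return to the multiple-set split feasibility problem, in Euclidean spaces. Let $S_1,\dots,S_N$ and $T_1,\dots,T_N$ be nonexpansive self-mappings of $\mathbb R^d$ and $\mathbb R^m$, respectively, and let $A:\mathbb R^d\to\mathbb R^m$ be linear and nonzero. Suppose that
$$\Gamma=\Big\{x\in\bigcap_iF(S_i):Ax\in\bigcap_iF(T_i)\Big\}\ne\emptyset .$$
For $0<\alpha<1$ and $0<\gamma<\|A\|^{-2}$, one sweep of the cyclic algorithm of [2], with the powers of the mappings omitted, is
$$V=V_N\cdots V_1,\qquad V_i=\big((1-\alpha)I+\alpha S_i\big)\big(I+\gamma A^*(T_i-I)A\big).$$
By the standard calculus of averaged mappings [24, Chapter 4], $V$ is averaged and $F(V)=\Gamma$. Theorem 3.2 and the argument of Theorem 4.1 therefore give the following criterion.

**Corollary 4.3** *The sweep $V$ has chord-arc orbits if and only if its iterates are nonspreading up to a constant. In that case there is $C$ such that, for every $x$,*
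$$\sum_{n=0}^\infty\|V^{n+1}x-V^nx\|\le C\operatorname{dist}(x,\Gamma),\qquad n\|V^{n+1}x-V^nx\|\to0 .$$
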